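# Estimating the Radius Distribution of a Star-Shaped Law: How Rough May the Contour Be?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider star-shaped distributions in dimension $d\ge2$ with known contour and unknown center, and estimate the distribution function of the generalized radius in the supremum norm. Liebscher and Richter obtained the rate of the empirical distribution function for a Lipschitz continuous Minkowski functional, a bounded radius density and a finite second moment. With a different estimator, the Lipschitz condition alone yields an inequality of Dvoretzky–Kiefer–Wolfowitz type, uniformly over all generators. No weaker modulus of continuity suffices: for each one, there is a symmetric contour whose minimax risk has the trivial value $1/2$ at every sample size. For nonincreasing generators and symmetric contours, the threshold is logarithmic. Under the modulus $(\ln(1/t))^{-\kappa}$, the minimax rate for the worst contour is $n^{-1/2}$ if $\kappa>1$, and $n^{-\kappa/(\kappa+1)}$ up to logarithmic factors if $\kappa\le1$. The examples also give lower bounds at a fixed distribution, which may depend on the estimator.

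**Keywords:** star-shaped distributions; generalized radius; minimax lower bounds; modulus of continuity; lacunary series

**AMS Subject Classification:** 62G05; 62C20; 62H12

## 1. Introduction

Star-shaped distributions extend the elliptically contoured ones [1] by allowing the density to be constant on the dilates of a general star-shaped surface. Their theory was developed in [2–4]. Such a law is determined by a star body $K$, a center $\mu$ and the distribution function $F$ of the generalized radius $R=h_K(X-\mu)$, where $h_K$ is the Minkowski functional of $K$. When $K$ is known, only a finite-dimensional parameter separates the statistician from a univariate sample.

Liebscher and Richter [5] based their estimators on this observation. For a symmetric body, they replace $\mu$ by the sample mean and form the empirical distribution function $\hat F_n^R$ of the estimated radii. Their Theorem 1 gives

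$$\|\hat F_n^R-F\|_\infty=O\big(\sqrt{\ln\ln n/n}\big)\quad a.s.\tag{1}$$

if $h_K$ is Lipschitz continuous, $R$ has a bounded density and $\mathbb ER^2<\infty$. Further models were constructed in [6]. Kamiya [7] estimated the contour when the center is known. Xu and Samworth [8] proved Hellinger risk bounds for log-concave densities with convex contours. For the univariate analogue, a symmetric law with unknown center, Lo [9] showed that the shape can asymptotically be estimated as well as with a known center. For a known contour, we are not aware of an earlier lower bound for $F$ beyond the parametric one.

Our aim is to find out how far the hypotheses of (1) can be relaxed when every estimator is allowed. There are two thresholds.

* **Arbitrary generators.** Both conditions on $R$ can be removed (Theorem 1). The Lipschitz condition is then sharp. Every weaker modulus of continuity admits a body for which no estimator has a smaller maximal risk than the constant function $1/2$, whatever the sample size (Theorem 2).
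* **Nonincreasing generators and symmetric bodies.** The modulus $(\ln(1/t))^{-\kappa}$ suffices for the rate in (1) if $\kappa>1$. For $\kappa<1$, there is an explicit body whose minimax rate is $n^{-\kappa/(\kappa+1)}$ up to logarithms, even when the radius and its density are bounded (Theorems 3 and 4).

In both lower bounds, the contour carries ripples whose height greatly exceeds their wavelength. A minute random shift of the center then acts on the whole sample like independent noise added to each $\ln R$. Thus a single unknown coordinate of $\mu$ turns a direct estimation problem into a deconvolution problem.

Several ingredients are classical. The effect just described rests on equidistribution of phases, as does the infinite Vapnik–Chervonenkis dimension of the sine functions [10]. We use mixtures with matching moments, as in [11]. The statements on individual rates are in the spirit of [12]. The estimator in Theorem 1 is related to the minimum-asymmetry method of Schuster and Narvarte [13]. The one in Theorem 3 is a localized concentration function, cf. [14], and its exponent is the one familiar from large classes of sets [15].

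Section 2 describes the model and the contours. Section 3 contains the estimators and the theorems, and Section 4 contains their proofs.

## 2. Star-Shaped Distributions and Their Contours

### 2.1. The Model

Let $d\ge2$, let $\|\cdot\|$ be the Euclidean norm, and put $B(r)=\{x:\|x\|\le r\}$. By a star body we mean a set $K=\{h_K\le1\}\subset\mathbb R^d$, where $h_K$ is continuous, positively homogeneous of degree one, and positive outside the origin. It is symmetric if $K=-K$.

Let $\mathcal G$ be the class of generators, that is, of Borel functions $g\ge0$ on $(0,\infty)$ with $\int_0^\infty r^{d-1}g(r)\,dr=1$. We observe independent vectors $X_1,\dots,X_n$ with law $P$ and density

$$\varphi_{g,K,\mu}(x)=\frac{g(h_K(x-\mu))}{d\operatorname{vol}(K)}.$$

The radius has the distribution function $F_g(r)=\int_0^rs^{d-1}g(s)\,ds$, and $\ln R$ has the density $f_g(y)=e^{dy}g(e^y)$. Integration in polar coordinates gives, for every Borel cone $\Gamma$ and all $g,\tilde g\in\mathcal G$,

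$$P\big(\mu+(\Gamma\cap rK)\big)=\frac{\operatorname{vol}(\Gamma\cap K)}{\operatorname{vol}(K)}F_g(r),\qquad \|\varphi_{g,K,\mu}-\varphi_{\tilde g,K,\mu}\|_1=\|f_g-f_{\tilde g}\|_1 .\tag{2}$$

Assumption 1 of [5] asks in addition that the contour be piecewise a graph. It serves to define a surface measure and plays no part in the proof of (1). We do not impose it, and we do not claim that our rough examples satisfy it.

We use three subclasses of $\mathcal G$:

* $\mathcal M$ consists of the nonincreasing generators;
* $\mathcal G_0$ consists of the generators that are constant on $(0,1/2]$ and vanish on $(2,\infty)$;
* $\mathcal M_0=\mathcal M\cap\mathcal G_0$.

Every $g\in\mathcal M$ satisfies

$$g(r)\le d\,r^{-d},\qquad F_g(\lambda r)\le\lambda^dF_g(r)\quad(\lambda\ge1).\tag{3}$$

In particular, the radius and its density are bounded uniformly over $\mathcal M_0$.

The classes $\mathcal G_0$ and $\mathcal M_0$ are convex, and they are complete and separable in the metric $\|f_g-f_{\tilde g}\|_1$. Their smooth ($C^\infty$) members are dense. To see this, replace $g(e^y)$ by $g(e^{y/(1-u)})$ for small $u>0$, mollify in $y$, and normalize.

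### 2.2. Regularity of the Contour

A *modulus* is a positive nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(0+)=0$ and $\omega(t)/t$ is nonincreasing. We call $K$ *$\omega$-continuous* if, for some $C$,

$$|h_K(u)-h_K(v)|\le C\,\omega(\|u-v\|)$$

for all unit vectors with $0<\|u-v\|\le1/2$. We call $K$ *log-Hölder of order* $\kappa>0$ if this holds with $(\ln(1/t))^{-\kappa}$ in place of $\omega(t)$. Hölder continuity with any positive exponent implies log-Hölder continuity of every order.

Our first estimator needs only the following property.

**Assumption 1.** *There are closed convex cones $\Gamma_1,\dots,\Gamma_J$ with nonempty interiors which cover $\mathbb R^d$, such that $h_K(x+t)\ge h_K(x)$ whenever $x$ and $t$ lie in the same $\Gamma_j$.*

**Lemma 1.** *If $h_K$ is Lipschitz continuous, then Assumption 1 holds.*

**Proof.** Let $\lambda$ be a Lipschitz constant, and let $h_K\ge c\|\cdot\|$ with $c>0$. Cover $\mathbb R^d$ by finitely many convex circular cones, in each of which any two unit vectors are at distance at most $c/\lambda$. For nonzero $x,t$ in one cone, put $t'=\|t\|x/\|x\|$. Then

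$$h_K(x+t)\ge h_K(x+t')-c\|t\|=h_K(x)+h_K(t')-c\|t\|\ge h_K(x).\qquad\square$$

**Example 1.** An antinorm [16] which is superadditive in a finite fan satisfies Assumption 1. This includes the non-Lipschitz functionals $(\sum_i|x^{(i)}|^p)^{1/p}$, $0<p<1$, with the orthants as cones.

### 2.3. Contours Built from Lacunary Series of Squared Sines

Let $\mathbf e$ be the first coordinate vector, and let $\alpha(x)\in[0,\pi]$ be the angle between $x$ and $\mathbf e$. Section 2.2 of [5] perturbs a circle by one squared sine. We superpose infinitely many:

$$h_K(x)=\|x\|\exp\Big(\sum_{j\ge1}a_j\sin^2\big(N_j\alpha(x)\big)\Big),\qquad N_j\in\mathbb N,\quad 0<a_j\le\tfrac12,\quad\sum_ja_j\le2.\tag{4}$$

These bodies are symmetric and satisfy $B(e^{-2})\subset K\subset B(1)$. For unit vectors $u,v$,

$$|\ln h_K(u)-\ln h_K(v)|\le\sum_ja_j\min\{1,2N_j\|u-v\|\}.\tag{5}$$

Let $K_j$ be the body defined by the first $j$ terms. Since $\sin^2(N\alpha)$ is a polynomial in $\cos\alpha$, the function $h_{K_j}$ is real analytic outside the origin. Moreover,

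$$\|\nabla\ln h_{K_j}(x)\|\le\frac{\Lambda_j}{\|x\|},\qquad\Lambda_j=1+\sum_{i\le j}a_iN_i.\tag{6}$$

**Example 2.** Fix $\kappa>0$. Split the indices $j$ into consecutive blocks, the $k$-th of which has $k$ elements. Put $N_0=1$ and, for $j$ in block $k$,

$$a_j=2^{-k},\qquad N_j=2^{L_k}N_{j-1},\qquad L_k=\big\lceil k^{-1}(2^k/k)^{1/\kappa}\big\rceil .$$

The resulting body is log-Hölder of order $\kappa$. Indeed, let $t=\|u-v\|\le1/2$, let $j$ be the first index with $N_j>t^{-1/2}$, and let $k$ be its block. Then

$$\tfrac12\ln(1/t)\le\ln N_j\le\sum_{l\le k}lL_l\le C(2^k/k)^{1/\kappa}.$$

Hence the sum in (5) is at most $4t^{1/2}+4k2^{-k}\le C'(\ln(1/t))^{-\kappa}$.

## 3. Estimation of the Radius Distribution

### 3.1. The Minimax Risk

The body $K$ is known, whereas $g$ and $\mu$ are not. For $\mathcal C\subset\mathcal G$, put

$$\mathcal R_n(K,\mathcal C)=\inf_{\tilde F_n}\ \sup_{g\in\mathcal C,\ \mu\in\mathbb R^d}\mathbb E\|\tilde F_n-F_g\|_\infty ,$$

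where the infimum runs over all estimators and the norm is the supremum over $r>0$. Probability spaces are taken to be complete. If $\mathcal C\supset\mathcal M_0$, then

$$c\,n^{-1/2}\le\mathcal R_n(K,\mathcal C)\le\tfrac12\tag{7}$$

with $c>0$. The upper bound comes from the estimator $\tilde F_n\equiv1/2$. For the lower bound, mix two fixed members of $\mathcal M_0$ with an unknown weight. Estimating that weight is at least as hard as estimating a success probability from $n$ Bernoulli trials.

Let $P_n$ be the empirical measure. For a candidate center $m$, the empirical distribution function of the radii is $F_{n,m}(r)=P_n(m+rK)$.

### 3.2. Arbitrary Generators

Under Assumption 1, put $\pi_j=\operatorname{vol}(\Gamma_j\cap K)/\operatorname{vol}(K)$ and $\pi_*=\min_j\pi_j$. At the true center, the radius has the same law in every cone. We penalize candidates for which the data contradict this:

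$$D_n(m)=\max_j\sup_{r>0}\big|\pi_j^{-1}P_n\big(m+(\Gamma_j\cap rK)\big)-F_{n,m}(r)\big|,$$

$$\hat F_n(r)=\sup_{m\in\mathbb R^d}\big(F_{n,m}(r)-2D_n(m)\big).$$

**Theorem 1.** *Let Assumption 1 hold, as it does for Lipschitz continuous $h_K$. Then, for all $g\in\mathcal G$, $\mu\in\mathbb R^d$, $n\ge1$ and $x>0$,*

$$\mathbb P\big(\|\hat F_n-F_g\|_\infty>x\big)\le2(J+1)\exp\big(-2n\pi_*^2x^2/25\big).$$

*Consequently, $\mathcal R_n(K,\mathcal G)$ is of exact order $n^{-1/2}$. Moreover, $\|\hat F_n-F_g\|_\infty=O(\sqrt{\ln\ln n/n})$ a.s.*

The next theorem applies to every modulus weaker than the Lipschitz one, for instance to a modulus equal to $t\ln\ln(1/t)$ near zero.

**Theorem 2.** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. There is an $\omega$-continuous body $K$ of the form (4) with the following properties.*

*(i) $\mathcal R_n(K,\mathcal G_0)=\mathcal R_n(K,\mathcal G)=1/2$ for every $n\ge1$.*

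*(ii) For every sequence of estimators $\tilde F_n$ and every positive sequence $\rho_n\to0$, there are $g\in\mathcal G_0$ and $\mu\in\mathbb R^d$, not depending on $n$, such that*

$$\limsup_{n\to\infty}\mathbb P\big(\|\tilde F_n-F_g\|_\infty>\rho_n\big)\ge\tfrac12 .\tag{8}$$

The ratio $\omega(t)/t$ is either bounded or tends to infinity, so the two theorems give a dichotomy.

**Corollary 1.** *For a modulus $\omega$, the following statements are equivalent.*

*(a) $\omega(t)=O(t)$ as $t\to0$.*

*(b) Every $\omega$-continuous body satisfies $\mathcal R_n(K,\mathcal G)=O(n^{-1/2})$.*

*(c) Every $\omega$-continuous body satisfies $\mathcal R_n(K,\mathcal G)<1/2$ for some $n$.*

### 3.3. Nonincreasing Generators

The examples behind Theorem 2 put mass on very thin shells. Monotonicity of $g$ excludes this, and it holds in the modified exponential and Weibull models of [5].

Let $K$ be symmetric with $B(\varrho_0)\subset K\subset B(\varrho_1)$, $\varrho_0>0$. Let $\tilde\mu_n$ be the vector of coordinatewise sample medians, and define

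$$\check F_n(r)=\sup\big\{F_{n,m}(r):\|m-\tilde\mu_n\|\le\varrho_0r/4\big\}.$$

**Theorem 3.** *Let $K$ be symmetric and log-Hölder of order $\kappa$. There is a constant $C=C(K,\kappa,\varrho_0)$ such that, for all $g\in\mathcal M$, $\mu\in\mathbb R^d$ and $n\ge2$,*

$$\mathbb E\|\check F_n-F_g\|_\infty\le C\cdot\begin{cases}n^{-1/2},&\kappa>1,\\ n^{-1/2}\ln n,&\kappa=1,\\ n^{-\kappa/(\kappa+1)},&\kappa<1.\end{cases}$$

*If $\kappa>1$, then also $\|\check F_n-F_g\|_\infty=O(\sqrt{\ln\ln n/n})$ a.s.*

**Theorem 4.** *Let $K$ be the body of Example 2, and put $r_n=n^{-\kappa/(\kappa+1)}(\ln n)^{-3/2}$.*

*(i) There is $c>0$ such that $\mathcal R_n(K,\mathcal M_0)\ge c\,r_n$ for all large $n$.*

*(ii) For every sequence of estimators $\tilde F_n$ and every positive sequence $\rho_n=o(r_n)$, relation (8) holds for some fixed $g\in\mathcal M_0$ and $\mu\in\mathbb R^d$.*

Together with (7), these theorems identify the worst-case exponent as $\min\{1/2,\kappa/(\kappa+1)\}$. In (8), the error exceeds $\rho_n$ infinitely often with probability at least $1/2$. Hence, for the body of Example 2 with $\kappa<1$, every estimator violates the rate in (1) at some distribution whose radius is bounded and has a bounded density.

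Two questions remain open. One is the exact logarithmic factor for $\kappa\le1$. The other is whether Theorem 3 extends to bounded radius densities with finite second moment and non-monotone generators. The lower bound does apply to that class.

## 4. Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line. We write $p^{\otimes n}$ for the function $\prod_{i\le n}p(x_i)$.

### 4.1. Proof of Auxiliary Statements

We use two elementary inequalities. Telescoping gives

$$\|p^{\otimes n}-\tilde p^{\otimes n}\|_1\le n\max\{\|p\|_1,\|\tilde p\|_1\}^{n-1}\|p-\tilde p\|_1 .\tag{9}$$

For probability densities $p,\tilde p$ and $\lambda>0$, we have $|1-\lambda|\le\|p-\lambda\tilde p\|_1$, and hence

$$\|p-\tilde p\|_1\le2\|p-\lambda\tilde p\|_1 .\tag{10}$$

Let $g\in\mathcal G_0$ be smooth, put $G(y)=g(e^y)$, and let $K$ have the form (4). The functions $g\circ h_K$ and $g\circ h_{K_j}$ vanish outside $B(2)$. The mean value theorem and (10) therefore give

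$$\|\varphi_{g,K,\mu}-\varphi_{g,K_j,\mu}\|_1\le C(d)\|G'\|_\infty\sum_{i>j}a_i .\tag{11}$$

Call a pair $g_0,g_1$ *$(n,\varepsilon)$-confusable* for $K$ if there is a random variable $T$ with $|T|\le\varepsilon$ and

$$\big\|\mathbb E\varphi_{g_0,K,T\mathbf e}^{\otimes n}-\mathbb E\varphi_{g_1,K,T\mathbf e}^{\otimes n}\big\|_1<\varepsilon .$$

The *separation* of the pair is $\|F_{g_0}-F_{g_1}\|_\infty$.

**Lemma 2.** *Let $\mathcal C$ be $\mathcal G_0$ or $\mathcal M_0$.*

*(a) If $\mathcal C$ contains an $(n,\varepsilon)$-confusable pair with separation $\Delta$, then $\mathcal R_n(K,\mathcal C)\ge(1-\varepsilon)\Delta/2$.*

*(b) Suppose that, for every $g_*$ in a dense subset of $\mathcal C$ and every $q\in\{1,1/2,1/3,\dots\}$, there are $\varepsilon_n\to0$ such that $(1-q)g_*+q\mathcal C$ contains, for all large $n$, an $(n,\varepsilon_n)$-confusable pair with separation greater than $2\rho_n$. Then every sequence of estimators satisfies (8) at some $(g,\mu)\in\mathcal C\times\mathbb R^d$.*

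**Proof.** Fix $\mu_*$, and let $m_0,m_1$ be the two mixture densities with center $\mu_*+T\mathbf e$. Then $\int\min(m_0,m_1)>1-\varepsilon$. At every sample, the two losses $\|\tilde F_n-F_{g_i}\|_\infty$ add up to at least $\Delta$. Integration proves (a). It also shows that, for some $i$ and some $\mu$ with $\|\mu-\mu_*\|\le\varepsilon$,

$$\mathbb P_{g_i,\mu}\big(\|\tilde F_n-F_{g_i}\|_\infty\ge\Delta/2\big)\ge(1-\varepsilon)/2 .\tag{12}$$

For (b), let $O_l$ be the set of all $(g,\mu)\in\mathcal C\times\mathbb R^d$ such that

$$\mathbb P_{g,\mu}\big(\|\tilde F_n-F_g\|_\infty>\rho_n\big)>\tfrac12-\tfrac1l\quad\text{for some }n\ge l .$$

This set is open, because $\varphi_{g,K,\mu}\in L^1$ and $F_g\in L^\infty$ depend continuously on $(g,\mu)$. It is dense by (12), since the pairs lie within distance $2q$ of $g_*$. By Baire's theorem, $\bigcap_lO_l$ is nonempty, and each of its points satisfies (8). $\square$

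For $0\le a\le1$, define an operator on $\mathcal G$ by

$$\mathcal S_ag(r)=\frac1{\pi z_a}\int_0^\pi g\big(re^{a\sin^2\vartheta}\big)\,d\vartheta,\qquad z_a=\frac1\pi\int_0^\pi e^{-da\sin^2\vartheta}\,d\vartheta\ge e^{-da}.$$

Then $f_{\mathcal S_ag}$ is the convolution of $f_g$ with the law of $-aW_a$, where $W_a$ has the density

$$\nu_a(v)=\frac{e^{-dav}}{\pi z_a\sqrt{v(1-v)}},\qquad0<v<1 .$$

The family $\{\nu_a:0\le a\le1\}$ is compact in $L^1(\mathbb R)$. Consequently,

$$\sigma(\tau):=\sup_{0\le a\le1}\|\nu_a(\cdot+\tau)-\nu_a\|_1\longrightarrow0\qquad(\tau\to0).$$

The next lemma is the main tool. It says that randomizing the center removes the finest ripple from the body and applies $\mathcal S_a$ to the generator. Put

$$\beta(x)=\frac{\sin\alpha(x)}{\|x\|},\qquad\Omega=\{x:e^{-7}\le\|x\|\le e^3\}.$$

**Lemma 3.** *There is $\delta_0=\delta_0(d)\in(0,1)$ with the following property. Let $K_{j-1},K_j$ be as in Section 2.3, and write $a=a_j$, $N=N_j$ and $\ell=\ln h_{K_{j-1}}$. Let $g\in\mathcal G$ be smooth, and suppose that the derivative of $G(y)=g(e^y)$ vanishes outside $[-3,1]$. Assume that*

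$$0<\delta\le\delta_0,\qquad aN\ge\Lambda_{j-1}\delta^{-6}.$$

*Define*

$$w(x)=\frac1{d\operatorname{vol}(K_j)}\sup_{|y-\ell(x)|\le2a}\big(a|G'(y)|+a^2|G''(y)|\big),$$

$$\gamma=\int w(x)\,dx,\qquad Q=\sup_{v\in\mathbb R}\int_{\{|\beta-v|\le\delta\}}w(x)\,dx .$$

*Let $T$ be uniform on $[-s,s]$, where $s=1/(N\delta^2)\le a\delta^4$. Then*

$$\big\|\mathbb E\varphi_{g,K_j,T\mathbf e}^{\otimes n}-\varphi_{\mathcal S_ag,K_{j-1},0}^{\otimes n}\big\|_1\le4n\,e^{3n\gamma}(\gamma\delta+Q).$$

**Proof.** *Step 1: linearizing the phase.* For $|t|\le s$, put $p_t=\varphi_{g,K_j,t\mathbf e}$ and

$$H(x,\vartheta)=\frac{G(\ell(x)+a\sin^2\vartheta)}{d\operatorname{vol}(K_j)},\qquad\tilde p_t(x)=H\big(x,N\alpha(x)+Nt\beta(x)\big).$$

The function $w$ vanishes outside $\Omega$. If $\delta_0$ is small, then also $p_t=\tilde p_t$ outside $\Omega$, because $G$ is constant on each side of $[-3,1]$.

Off the axis $\mathbb R\mathbf e$, differentiation gives

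$$\partial_t\,\alpha(x-t\mathbf e)=\beta(x-t\mathbf e),\qquad|\partial_t\,\beta(x-t\mathbf e)|\le\|x-t\mathbf e\|^{-2}.$$

Together with (6), this shows that on $\Omega$ the arguments of $G$ in $p_t$ and in $\tilde p_t$ differ by at most

$$C(d)(\Lambda_{j-1}s+Ns^2)\le2C(d)\,a\delta^2\le a\delta ,$$

again for small $\delta_0$. Both arguments are thus within $2a$ of $\ell(x)$, and so $|p_t-\tilde p_t|\le\delta w$ almost everywhere. By (9),

$$\|p_t^{\otimes n}-\tilde p_t^{\otimes n}\|_1\le n(1+\gamma)^{n-1}\gamma\delta .\tag{13}$$

*Step 2: averaging the phases.* Expand $H(x,\vartheta)=\sum_{k\in\mathbb Z}c_k(x)e^{2\mathrm ik\vartheta}$. Since $|\partial_\vartheta^2H|\le2w$ and $|c_0-p_0|\le w$, we have

$$|c_k|\le\frac{w}{2k^2}\quad(k\ne0),\qquad\sum_{k\in\mathbb Z}\|c_k\|_1\le1+3\gamma .$$

Multiply out the $n$ series and use $|\mathbb Ee^{\mathrm iuT}|\le\min\{1,1/(s|u|)\}$. This yields

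$$\big|\mathbb E\tilde p_T^{\otimes n}-c_0^{\otimes n}\big|(x_1,\dots,x_n)\le\sum_{k\in\mathbb Z^n\setminus\{0\}}\min\Big\{1,\frac{\delta^2}{2|\sum_lk_l\beta(x_l)|}\Big\}\prod_{l=1}^n|c_{k_l}(x_l)| .$$

Given $k$, choose $i$ with $k_i\ne0$ and integrate first over $x_i$. We have $|\sum_lk_l\beta(x_l)|\ge|\beta(x_i)-v|$ for a number $v$ that does not depend on $x_i$. Outside $\{|\beta-v|\le\delta\}$, the minimum is therefore at most $\delta/2$. Hence the integral of $|c_{k_i}(x_i)|$ times the minimum is at most $(Q+\gamma\delta/2)/(2k_i^2)$.

Now integrate over the other variables, and sum over $i$ and over all $k$ with $k_i\ne0$. We obtain

$$\big\|\mathbb E\tilde p_T^{\otimes n}-c_0^{\otimes n}\big\|_1\le2n(1+3\gamma)^{n-1}(Q+\gamma\delta/2).\tag{14}$$

Finally, $c_0$ is a positive multiple of $\varphi_{\mathcal S_ag,K_{j-1},0}$. The assertion follows from (13), (14) and (10). $\square$

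In Sections 4.3 and 4.5, $\psi$ is a fixed smooth probability density supported in $[0,1/2]$.

### 4.2. Proving the Exponential Inequality

**Proof of Theorem 1.** We first show that, for every sample and all $m,m'$ and $r$,

$$F_{n,m}(r)\le F_{n,m'}(r)+2D_n(m)+2D_n(m').\tag{15}$$

Choose $j$ with $m'-m\in\Gamma_j$. Then $m'+\Gamma_j\subset m+\Gamma_j$. For $x\in m'+\Gamma_j$, Assumption 1 gives $h_K(x-m)\ge h_K(x-m')$. Therefore

$$m+(\Gamma_j\cap rK)\subset\big(m'+(\Gamma_j\cap rK)\big)\cup\big((m+\Gamma_j)\setminus(m'+\Gamma_j)\big).$$

Letting $r\to\infty$ in the definition of $D_n$ gives $|\pi_j^{-1}P_n(m+\Gamma_j)-1|\le D_n(m)$, and likewise for $m'$. So the last set in the inclusion has empirical mass at most $\pi_j(D_n(m)+D_n(m'))$. Applying $\pi_j^{-1}P_n$ to the inclusion proves (15).

Taking $m'=\mu$ in (15) gives $\hat F_n\le F_{n,\mu}+2D_n(\mu)$. Taking $m=\mu$ in the definition of $\hat F_n$ gives $\hat F_n\ge F_{n,\mu}-2D_n(\mu)$. Put $\Gamma_0=\mathbb R^d$ and

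$$\Delta_j=\sup_{r>0}\big|(P_n-P)\big(\mu+(\Gamma_j\cap rK)\big)\big|,\qquad0\le j\le J .$$

By (2), $D_n(\mu)\le\Delta_0+\pi_*^{-1}\max_j\Delta_j$. Hence

$$\|\hat F_n-F_g\|_\infty\le\Delta_0+2D_n(\mu)\le5\pi_*^{-1}\max_{0\le j\le J}\Delta_j .$$

Each $\Delta_j$ is the Kolmogorov distance for an i.i.d. sample of the variable that equals $R$ if $X-\mu\in\Gamma_j$ and $+\infty$ otherwise. Thus $\mathbb P(\Delta_j>x)\le2e^{-2nx^2}$ by [17], and $\Delta_j=O(\sqrt{\ln\ln n/n})$ a.s. by [18], p. 268. A union bound, integration over $x$ and (7) complete the proof. $\square$

### 4.3. Proving Sharpness of the Lipschitz Condition

**Proof of Theorem 2.** Let $\mathcal D$ be a countable dense set of smooth members of $\mathcal G_0$. Enumerate all quadruples $(g_*,q,n,\varepsilon)$ with $g_*\in\mathcal D$, $n\in\mathbb N$ and $q,\varepsilon\in\{1,1/2,1/3,\dots\}$. We choose the terms of (4) one at a time. The $j$-th term will produce, for the $j$-th quadruple, an $(n,\varepsilon)$-confusable pair in $(1-q)g_*+q\mathcal G_0$ with separation $q$.

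Suppose that $K_{j-1}$ has been chosen. Fix $\tau\in(0,1/2]$ with $n\sigma(\tau)<\varepsilon/2$. For a large integer $N$, put

$$a=2^{-j}\omega(1/N),\qquad b=\tau a,\qquad\delta=\big(\Lambda_{j-1}/(aN)\big)^{1/6}.$$

As $N\to\infty$, we have $a\to0$ and $aN\to\infty$, and hence $\delta\to0$. The constants below do not depend on $N$.

For $i=0,1$, define generators $u_i$ and $g_i$ by

$$f_{u_i}(y)=b^{-1}\psi(y/b-i),\qquad g_i=(1-q)g_*+qu_i .$$

For large $N$, they belong to $\mathcal G_0$. The densities $f_{u_0}$ and $f_{u_1}$ are supported in disjoint subintervals of $[0,a]$, so the separation of $g_0,g_1$ is $q$.

Apply Lemma 3 to $g_i$, with $a_j=a$ and $N_j=N$. The first two derivatives of $u_i(e^y)$ are $O(a^{-2})$ and $O(a^{-3})$. Hence

$$w\le Ca\,\mathbf 1_\Omega+Ca^{-1}\mathbf 1\{|\ell|\le3a\}.$$

The shell $\{|\ell|\le3a\}$ has volume $O(a)$, so $\gamma\le C$.

A uniformly distributed point of this shell has the form $e^YU$, where $|Y|\le3a$ and $U$ lies on the boundary of $K_{j-1}$. The direction $\theta=U/\|U\|$ has a density proportional to $h_{K_{j-1}}^{-d}$. Since $\beta(e^YU)=e^{-Y}\beta(U)$ and $\beta(U)\le e^2$, we obtain

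$$Q\le Ca+C\sup_v\mathbb P\big(|\beta(U)-v|\le\delta+Ca\big).$$

Now

$$\beta(U)^2=h_{K_{j-1}}(\theta)^2\big(1-\langle\theta,\mathbf e\rangle^2\big)$$

is a nonconstant real analytic function on the unit sphere, which is connected because $d\ge2$. Its level sets are null sets. Thus $\beta(U)$ has no atoms, and $Q\to0$. The bound in Lemma 3 therefore tends to zero for both $i$.

The densities $f_{u_0}$ and $f_{u_1}$ differ by a shift of length $\tau a$. By (2) and the convolution form of $\mathcal S_a$,

$$\|\varphi_{\mathcal S_ag_0,K_{j-1},0}-\varphi_{\mathcal S_ag_1,K_{j-1},0}\|_1\le\sigma(\tau)<\frac{\varepsilon}{2n}.$$

In view of (9), the pair $g_0,g_1$ is $(n,\varepsilon)$-confusable for $K_j$ when $N$ is large.

The inequality defining confusability is strict. By (9) and (11), once $N$ is fixed there is $\eta_j>0$ such that the pair remains confusable for the final body whenever $\sum_{i>j}a_i\le\eta_j$. At step $j$, we take $N$ so large that also

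$$a_j\le2^{-j}\min\{1,\eta_1,\dots,\eta_{j-1}\}.$$

All the pairs are then confusable for the final body $K$.

Every modulus satisfies $\omega(1/N)\min\{1,Nt\}\le\omega(t)$. So (5) is at most $2\omega(\|u-v\|)$, and $K$ is $\omega$-continuous. Part (i) follows from (7) and Lemma 2(a), with $q=1$ and $\varepsilon\to0$. Part (ii) follows from Lemma 2(b) with $\varepsilon_n=1/n$. $\square$

### 4.4. Proving the Upper Bound for Nonincreasing Generators

By translation invariance, we may take $\mu=0$. The constants in this section do not depend on $g\in\mathcal M$. Let $\mathcal A$ consist of the coordinate half-spaces $\{\pm x^{(j)}\ge s\}$, $s\in\mathbb R$, and of the sets $r(v+K)$ with $r>0$ and $\|v\|\le\varrho_0/2$. Put

$$Z_n=\sup_{A\in\mathcal A}|P_n(A)-P(A)| .$$

**Lemma 4.** *Under the assumptions of Theorem 3, $\|\check F_n-F_g\|_\infty\le CZ_n$.*

**Proof.** Let $\zeta=\|\tilde\mu_n\|$. The sets $m+rK$ and $rK$ have the same volume, and $g$ is nonincreasing. Hence $P(m+rK)\le F_g(r)$ for all $m$.

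If $r\ge4\zeta/\varrho_0$, then $m=0$ is admissible in the definition of $\check F_n(r)$, and every admissible $m$ satisfies $\|m\|\le\varrho_0r/2$. Thus $|\check F_n(r)-F_g(r)|\le Z_n$.

If $r<4\zeta/\varrho_0$, then $rK$ and all admissible sets $m+rK$ lie in $C\zeta K$. Both $F_g(r)$ and $\check F_n(r)$ therefore belong to $[0,F_g(C\zeta)+Z_n]$. Some coordinate median has modulus at least $\zeta/\sqrt d$, so one of the half-spaces $\{\pm x^{(j)}\ge\zeta/\sqrt d\}$ has empirical mass at least $1/2$. By symmetry, $P(|x^{(j)}|<\zeta/\sqrt d)\le2Z_n$. It follows that $F_g(\zeta/(\varrho_1\sqrt d))\le2Z_n$, and (3) gives $F_g(C\zeta)\le C'Z_n$. $\square$

**Lemma 5.** *Under the assumptions of Theorem 3, for $0<\eta\le1$ there are at most $\exp(C\eta^{-1/\kappa})$ pairs of sets $A^-\subset A^+$ with $P(A^+\setminus A^-)\le C\eta$ such that every $A\in\mathcal A$ lies between the sets of one pair.*

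**Proof.** We may assume that $\eta\le1/4$. Quantiles of the coordinates provide $O(1/\eta)$ pairs for the half-spaces.

For $i\in\mathbb Z$ and $2^i\le r<2^{i+1}$,

$$B(2^{i-1}\varrho_0)\subset r(v+K)\subset B(2^{i+2}\varrho_1).$$

Let $\Omega_i$ be the annulus between these balls. All indices with $P(\Omega_i)\le\eta$ are handled by $O(\eta^{-2})$ pairs of centered balls. As radii we take the quantiles of $\|X\|$ whose orders are multiples of $\eta$, and we include $\emptyset$ and $\mathbb R^d$.

The annuli have bounded overlap, so at most $C/\eta$ indices remain. Fix one of them and write $r=2^i\lambda$. Take a net of mesh $\exp(-C\eta^{-1/\kappa})$ in $[1,2]\times B(\varrho_0/2)$, and let $(\lambda',v')$ be a net point nearest to $(\lambda,v)$. By homogeneity, $h_K$ is log-Hölder of order $\kappa$ on bounded sets. For large $C$, we therefore have

$$|h_K(y/\lambda-v)-h_K(y/\lambda'-v')|\le\eta\qquad(\|y\|\le5\varrho_1).$$

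Hence $r(v+K)$ lies between the sets $A^\pm=2^i\lambda'(v'+(1\pm\eta)K)$. Their difference has volume at most $C2^{id}\eta$ and avoids $B(2^i\varrho_0/4)$. By (3), the density is at most $C2^{-id}$ on it. Counting the net points finishes the proof. $\square$

**Proof of Theorem 3.** For $A\in\mathcal A$ and $l\ge1$, let $A_l$ be its upper set in Lemma 5 for $\eta=2^{-l}$, and put $A_0=\mathbb R^d$. For every $L$,

$$(P_n-P)(A)\le C2^{-L}+\sum_{l=1}^L(P_n-P)\big(\mathbf 1_{A_l}-\mathbf 1_{A_{l-1}}\big).$$

The lower sets give the corresponding bound for $(P-P_n)(A)$. At level $l$, there are at most $\exp(C2^{l/\kappa})$ differences. Each is bounded by one and has second moment at most $C2^{-l}$.

For $M$ functions bounded by one, with second moments at most $v$, Bernstein's maximal inequality ([18], Lemma 19.33) gives

$$\mathbb E\max_f|(P_n-P)f|\le C\Big(\sqrt{\frac{v\ln(1+M)}n}+\frac{\ln(1+M)}n\Big).$$

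Consequently,

$$\mathbb EZ_n\le C2^{-L}+C\sum_{l=1}^L\Big(\sqrt{\frac{2^{l(1/\kappa-1)}}n}+\frac{2^{l/\kappa}}n\Big).$$

Choose $2^L$ of order $n^{\kappa/(\kappa+1)}$. With Lemma 4, this gives the three risk bounds.

Let $\kappa>1$. The sequence $nZ_n$ is a submartingale, and changing one observation changes $nZ_n$ by at most one. The bounded differences inequality [19] gives $\mathbb E\exp(\lambda n(Z_n-\mathbb EZ_n))\le e^{n\lambda^2/8}$. Doob's inequality then yields

$$\mathbb P\Big(\max_{k\le n}kZ_k>C\sqrt n+x\Big)\le e^{-2x^2/n}.$$

Take $x=\sqrt{n\ln\ln n}$ along $n=2^j$. The Borel–Cantelli lemma and Lemma 4 give the almost sure rate. $\square$

### 4.5. Proving the Lower Bound for Nonincreasing Generators

**Proof of Theorem 4.** Fix a smooth $g_*\in\mathcal M_0$, a weight $q\in(0,1]$, and $\tau\in(0,1/2]$ with $\sigma(\tau)\le2^{-1-1/\kappa}$. Constants may depend on these choices and on $d$ and $\kappa$, but not on $n$ or $k$. By Lemma 2, it suffices to find, for all large $n$, an $(n,\varepsilon_n)$-confusable pair in $(1-q)g_*+q\mathcal M_0$ with $\varepsilon_n\to0$ and separation at least $c\,r_n$.

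*Step 1: the two generators.* Let $k$ be a large integer, to be chosen in Step 2, and put $b=\tau2^{-k}$. For $i=0,1$, let $V_i$ be binomial with parameters $k$ and $1/2$, conditioned to have the parity of $i$. Let $\xi$ have density $\psi$, and let $Z$ be exponential with mean $1/d$, all variables being independent.

Put $Y_i=b(V_i+\xi)$, and let $u_i$ be the generator for which $\ln R$ is distributed as $Y_i-Z$. Explicitly,

$$u_i(e^y)=d\,\mathbb E\big[e^{-dY_i}\mathbf 1\{Y_i\ge y\}\big].\tag{16}$$

Since $0\le Y_i\le(k+1)b\le1/2$, this is a smooth member of $\mathcal M_0$. Put $g_i=(1-q)g_*+qu_i$.

Let $\Psi(y)=F_{u_0}(e^y)-F_{u_1}(e^y)$. Conditioning on $Y_i$ shows that $F_{u_i}(e^y)=\mathbb P(Y_i\le y)+f_{u_i}(y)/d$. Hence

$$\Psi(y)-\Psi'(y)/d=\mathbb P(Y_0\le y)-\mathbb P(Y_1\le y).$$

On the interval $[b(l+\frac12),b(l+1)]$, the right-hand side equals

$$2^{1-k}\sum_{m\le l}(-1)^m\binom km=(-1)^l2^{1-k}\binom{k-1}l .$$

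For $l=\lfloor(k-1)/2\rfloor$, its modulus is at least $c/\sqrt k$. Integration over this interval gives $(b/2+2/d)\|\Psi\|_\infty\ge cb/(2\sqrt k)$. Therefore

$$\|F_{g_0}-F_{g_1}\|_\infty\ge c\,2^{-k}k^{-1/2}.\tag{17}$$

*Step 2: the quantities in Lemma 3.* Let $j_0$ and $j_1$ be the last indices of the blocks $k-1$ and $k^2$, respectively. Define

$$g_{i,j_1}=g_i,\qquad g_{i,j-1}=\mathcal S_{a_j}g_{i,j}\quad(j_0<j\le j_1).$$

Every function $G(y)=g_{i,j}(e^y)$ satisfies

$$\operatorname{supp}G'\subset[-3,1],\qquad\|G^{(m)}\|_1\le Cb^{1-m}\quad(m=1,2,3).\tag{18}$$

For $j=j_1$, the support lies in $[-\ln2,\ln2]$, and the bounds hold because the derivative of (16) is $-de^{-dy}$ times the density of $Y_i$. Each operator $\mathcal S_a$ extends the support to the left by at most $a$ and multiplies the norms by at most $e^{da}$. Since $\sum a_j\le2$, (18) holds for all $j$.

For a smooth, compactly supported function $v$, we have $\|v\|_\infty\le\|v'\|_1$ and

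$$\int\sup_{|y'-y|\le2a}|v(y')|\,dy\le\|v\|_1+4a\|v'\|_1 .$$

Apply these inequalities to $G'$ and $G''$, with $a=a_j\le2^{-k}=b/\tau$, and integrate $w$ in polar coordinates. For $j_0<j\le j_1$, this gives

$$w\le C\mathbf 1_\Omega,\qquad\gamma\le C\big(a+a^2/b+a^3/b^2\big)\le C_12^{-k}.$$

We also have $Q\le C\sqrt\delta$. Indeed, the directions with $\sin\alpha<\sqrt\delta$ have measure $O(\sqrt\delta)$. Along every other ray, the derivative of $\beta$ has modulus at least $e^{-6}\sqrt\delta$ within $\Omega$. Such a ray meets $\Omega\cap\{|\beta-v|\le\delta\}$ in a set of length $O(\sqrt\delta)$.

Now put $M=\max\{1,150C_1\}$, and let $k$ be the smallest integer with $2^kL_k\ge Mn$. Since $2^kL_k\asymp(2^k/k)^{1+1/\kappa}$, we have

$$2^k/k\asymp n^{\kappa/(\kappa+1)},\qquad k\asymp\ln n,\qquad n\le2\cdot2^{k(1+1/\kappa)}.\tag{19}$$

In particular, the separation (17) is at least $c\,r_n$.

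*Step 3: removing the ripples.* Put $\delta=2^{-L_k/7}$. The sequence $L_l$ grows exponentially and is eventually nondecreasing, and $\Lambda_{j-1}\le3N_{j-1}$. For large $n$ and $j_0<j\le j_1$, we therefore have $\delta\le\delta_0$ and

$$a_jN_j/\Lambda_{j-1}\ge\tfrac13\,2^{L_k-k^2}\ge\delta^{-6}.$$

Lemma 3 thus applies to $g_{i,j}$ and $K_j$. Since $3n\gamma\le L_k/50$, its bound is at most

$$Cn\,e^{L_k/50}\,2^{-L_k/14}\le Cn\,e^{-L_k/50}.$$

Let $T_j$ be the corresponding uniform variables, chosen independently. They do not depend on $i$. Their sum $T$ satisfies $|T|\le2\delta^4\to0$.

Translating two sample densities by a common random vector does not increase their $L^1$ distance. Hence consecutive members of the sequence

$$\mathbb E\varphi^{\otimes n}_{g_{i,j},\,K_j,\,(T_{j_0+1}+\dots+T_j)\mathbf e},\qquad j=j_0,\dots,j_1,$$

differ by at most $Cne^{-L_k/50}$. There are at most $k^4$ steps. By (9), (11) and (18), replacing $K_{j_1}$ by $K$ costs at most $Cnb^{-1}k^22^{-k^2}$. In view of (19),

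$$\big\|\mathbb E\varphi_{g_i,K,T\mathbf e}^{\otimes n}-\varphi_{g_{i,j_0},K_{j_0},0}^{\otimes n}\big\|_1\le Cnk^4e^{-L_k/50}+Cnk^22^{k-k^2}\longrightarrow0 .\tag{20}$$

*Step 4: comparing the smoothed generators.* Let $\chi$ be the signed measure with mass $1/2$ at $0$ and mass $-1/2$ at $b$. The laws of $bV_0$ and $bV_1$ differ by $2\chi^{*k}$. So $f_{g_0}-f_{g_1}$ is the convolution of $2q\chi^{*k}$ with a probability density.

Block $k$ contributes $k$ operators $\mathcal S_a$ with $a=2^{-k}$. Pair each of their convolution kernels with one factor $\chi$. Since $b=\tau a$, each such convolution has $L^1$ norm at most $\sigma(\tau)/2$. All remaining kernels are probability densities. By (2), (9) and (19),

$$\big\|\varphi_{g_{0,j_0},K_{j_0},0}^{\otimes n}-\varphi_{g_{1,j_0},K_{j_0},0}^{\otimes n}\big\|_1\le2n\big(\sigma(\tau)/2\big)^k\le4\cdot2^{-k}\longrightarrow0 .$$

Together with (20), this shows that $g_0,g_1$ are $(n,\varepsilon_n)$-confusable for $K$ with $\varepsilon_n\to0$. Lemma 2 yields both assertions. $\square$
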